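\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inter}{int}

\begin{document}
\title{\LARGE Asymptotic Normality of Distributed Subgradient-Free Optimization for Almost Every Tilt of a Non-smooth Convex Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a distributed Kiefer--Wolfowitz algorithm with spherical dithers over a time-varying, jointly connected, doubly stochastic network. The local objectives are Lipschitz convex functions, and the local constraints are compact convex sets with a common interior point. No smoothness, growth or semialgebraicity is assumed. For every such problem and almost every linear tilt of its objective, we prove that the estimates are asymptotically normal, with an explicit and possibly singular covariance. The noise is independent, with constant variance and bounded fourth moments. The step sizes are $ak^{-\alpha}$ and the dither radii are $bk^{-\gamma}$, where $0<\alpha\le1$, $\alpha/3\le\gamma<\alpha/2$, and $a$ is large enough if $\alpha=1$. The proof also covers the distributed stochastic subgradient method. The best mean-square rate obtained without subgradients is $k^{-1/3}$, and a planar example shows that no admissible power gains improve this exponent, with or without averaging. The main tool is a new almost-everywhere structure theorem for convex functions.
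\end{abstract}

\section{Introduction}

In distributed optimization, agents minimize a sum of private convex functions under private constraints by exchanging estimates with their neighbors \cite{NOP,RNV}. When only noisy function values are available, the standard tool is the Kiefer--Wolfowitz (KW) algorithm \cite{KW} with randomized differences. Its classical theory gives convergence, a rate, and a normal limit law \cite{Fabian,Spall,CDP}. The rate and the limit law require a smooth objective with a nonsingular Hessian at the solution.

Wang, Zhao, Hong and Zamani \cite{WZHZ} set out to extend KW theory to arbitrary non-smooth convex problems over time-varying networks. Their preprint states the rate $O(k^{-1/2})$ for the mean-square distance to the solution, with no growth condition. That statement cannot hold, because its step sizes are summable. For example, one agent minimizing $|\xi|$ on $[-100,100]$ from $\xi_1=100$, without noise and with steps $k^{-3/2}$, never gets below $97$. The underlying question remains: what are the rate and the limit law when nothing is known beyond convexity?

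Existing answers assume more structure. Under strong convexity, spherical dithers give the exponent $1/3$ \cite{ADX}, and sharp minima allow faster rates \cite{LWY}. Distributed limit laws are known for smooth problems \cite{BFH}. For first-order methods, the theorem of Polyak and Juditsky \cite{PJ} was extended to constrained problems by Duchi and Ruan \cite{DR}, and to non-smooth problems by Davis, Drusvyatskiy and Jiang \cite{DDJ}. The last work is the closest to ours. It assumes a smooth active manifold through the solution, with regularity conditions that hold for generic linear tilts of semialgebraic problems \cite{DDJ2}. A general convex function may have kinks on a dense set, and no such manifold is available. Random tilts have also been used to find stationary points of stochastic convex problems \cite{ADS}.

We keep the generic tilt and remove the structural assumptions. Under Hypotheses \ref{H1}--\ref{H4} below, and with a large enough constant in steps of order $1/k$, the contributions are the following.
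\begin{itemize}
\item[(a)] For every problem and almost every tilt, the distributed KW estimates with spherical dithers are asymptotically normal when $\gamma\ge\alpha/3$. The covariance does not depend on the network. The distributed stochastic subgradient method obeys the same limit theorem. To our knowledge, both statements are new even for one agent and an interior solution.
\item[(b)] For each admissible choice of power gains, we determine the mean-square exponent that can be guaranteed for almost every tilt. For KW it is $\min\{\gamma,\alpha-2\gamma\}\le1/3$, and for the subgradient method it is $\alpha$. Averaging improves neither. In particular, with steps $k^{-\alpha}$, $\alpha<1$, Polyak--Ruppert averaging can miss the rate $1/k$ on a set of tilts of positive measure.
\item[(c)] We prove a structure theorem for the small sublevel sets of a convex function at almost every tilt (Lemma \ref{structure}). It takes the place of the active manifold. The existence of a second-order expansion does not imply it (Remark \ref{notenough}).
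\end{itemize}

Section \ref{sec2} gives preliminaries and the problem, and Section \ref{sec3} gives the algorithm and hypotheses. Section \ref{sec4} contains the main results, Section \ref{sec5} the example behind (b), and Section \ref{sec6} the conclusions.

\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm, $P_X$ for the projection onto $X$, and $f^*$ for the convex conjugate. A bar denotes the average over agents. The constant $C$ may change from line to line, and $\asymp$ means equality up to constant factors. ``Almost every tilt'' refers to Lebesgue measure.

\section{Mathematical Preliminaries and Problem Formulation}\label{sec2}

\subsection{Mathematical Preliminaries}

\subsubsection*{Non-smooth analysis}
Let $f:\R^m\to\R$ be convex and let $O=\inter\dom f^*$. Part (a) below is Alexandrov's theorem \cite{RW}, and part (b) is from \cite{DL}.

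\begin{lemma}\label{alex}
For almost every $v\in O$, the function $f-\ip v\cdot$ has a unique minimizer $x(v)$, and
\begin{itemize}
\item[(a)] $f^*(v+h)=f^*(v)+\ip{x(v)}h+\frac12h^\top S(v)h+o(|h|^2)$ for a symmetric matrix $S(v)\succeq0$;
\item[(b)] $v$ lies in the relative interior of $K(v):=\partial f(x(v))$.
\end{itemize}
\end{lemma}

At such a $v$ we \emph{normalize}: we translate $x$ and subtract an affine function so that $v=0$, $x(v)=0$ and $f(0)=0$. Put $K=\partial f(0)$, $V=\operatorname{span}K$ and $U=V^\perp$. Then
\begin{equation}\label{basic}
f(x)\ge\mu|x|^2\ \text{ on bounded sets},\qquad |P_Vx|\le Cf(x),\qquad SV=\{0\},
\end{equation}
where $\mu>0$ depends on the set. The first inequality follows from $f(x)\ge\ip hx-C|h|^2$ for small $h$. The other two statements hold because $K$ is a neighborhood of $0$ in $V$ on which $f^*$ vanishes. Upper semicontinuity of $\partial f$ gives
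\begin{equation}\label{usc}
\sup\{\dist(g,K):g\in\partial f(x)\}\to0\qquad\text{as }x\to0.
\end{equation}

\begin{lemma}[{\cite[Theorems 7.6, 7.17, 11.34]{RW}}]\label{epi}
Let $\Phi_j\ge0$ be finite convex functions on a Euclidean space, with $\Phi_j(0)=0$. Along a subsequence, $\Phi_j$ epi-converges to a closed convex function $\Phi$, and $\Phi_j^*$ epi-converges to $\Phi^*$. In particular, $\liminf\Phi_j(z_j)\ge\Phi(z)$ whenever $z_j\to z$, and $\Phi_j\to\Phi$ locally uniformly on $\inter\dom\Phi$. The same holds for the conjugates.
\end{lemma}

\subsubsection*{Probability theory}
We use the martingale central limit theorem \cite{HH} and the following inequality.

\begin{lemma}[\cite{RX}]\label{mart}
If $p\ge2$ and $\E[M\mid Y]=0$, then $\|Y+M\|_p^2\le\|Y\|_p^2+(p-1)\|M\|_p^2$.
\end{lemma}

\subsection{Problem Formulation}
Agent $i\in\{1,\dots,n\}$ has a convex function $f^i$ and a convex set $X_i\subset\R^m$. For a tilt $v\in\R^m$, the agents solve
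\begin{equation}\label{problem}
\min\ F(\xi)-\ip v\xi\quad\text{s.t. }\xi\in X=\bigcap_{i=1}^nX_i,\qquad F=\frac1n\sum_{i=1}^nf^i.
\end{equation}
Agent $i$ observes noisy values of $f^i_v=f^i-\ip v\cdot$. At time $k$, communication is described by a deterministic nonnegative matrix $W_k=[w_k^{ij}]$, with an edge from $j$ to $i$ when $w_k^{ij}>0$.

Under Hypothesis \ref{H1} below, $G(v)=\max_{\xi\in X}\{\ip v\xi-F(\xi)\}$ is finite and convex. For almost every $v$, problem \eqref{problem} therefore has the unique solution $\xi^*=\nabla G(v)$, and $G$ has a Hessian $S=S(v)$ in the sense of Lemma \ref{alex}(a). Let $\theta_1,\dots,\theta_m$ be orthonormal eigenvectors of $S$, with eigenvalues $\lambda_1,\dots,\lambda_m\ge0$.

\section{Distributed Algorithm and Hypotheses}\label{sec3}

\subsection{Distributed Subgradient-Free Algorithm with Randomized Differences}

\noindent\textbf{Algorithm 1.} Agent $i$ starts from $\xi_1^i\in X_i$ and repeats the following steps.
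\begin{enumerate}
\item Average: $x_k^i=\sum_jw_k^{ij}\xi_k^j$.
\item Draw $\Delta_k^i$ uniformly from the unit sphere and form
\[
d_k^i=\frac m{2c_k}\big[f_v^i(x_k^i+c_k\Delta_k^i)-f_v^i(x_k^i-c_k\Delta_k^i)+\epsilon_k^i\big]\Delta_k^i,
\]
where $\epsilon_k^i$ is the difference of the two observation errors.
\item Descend and project: $\xi_{k+1}^i=P_{X_i}(x_k^i-\iota_kd_k^i)$.
\end{enumerate}

We call this version SF. It is the recursion of \cite{WZHZ}, with the spherical dithers of \cite{FKM} in place of dithers with independent coordinates. In version SG, $d_k^i$ is instead a noisy subgradient, as in \cite{RNV}.

\subsection{Hypotheses and Technical Lemmas}

\begin{hypothesis}\label{H1}
Each $f^i$ is convex and $L$-Lipschitz on $\R^m$. Each $X_i$ is compact and convex, and $X$ has nonempty interior.
\end{hypothesis}

\begin{hypothesis}\label{H2}
Each $W_k$ is doubly stochastic. Its diagonal entries and its other positive entries are at least $\eta_0>0$. For some $\kappa$, the union of the graphs over any $\kappa$ consecutive times is strongly connected.
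\end{hypothesis}

Let $\mathcal F_k$ be the history before $d_k^1,\dots,d_k^n$ are formed. Put $g_k^i=\E[d_k^i\mid\mathcal F_k]$ and $e_k^i=d_k^i-g_k^i$.

\begin{hypothesis}\label{H3}
For SF, all the $\Delta_k^i$ and $\epsilon_k^i$ are independent, and the $\epsilon_k^i$ have mean zero, variance $\sigma^2$ and uniformly bounded fourth moments. For SG, $g_k^i\in\partial f_v^i(x_k^i)$, $\E[|e_k^i|^4\mid\mathcal F_k]\le C$, and $\operatorname{Cov}(\bar e_k\mid\mathcal F_k)$ converges in probability to a constant matrix $\Gamma$.
\end{hypothesis}

\begin{hypothesis}\label{H4}
$\iota_k=ak^{-\alpha}$ with $a>0$ and $0<\alpha\le1$. For SF, $c_k=bk^{-\gamma}$ with $b>0$ and $0<\gamma<\alpha/2$.
\end{hypothesis}

For SF these are exactly the power gains with $\sum\iota_k=\infty$, $c_k\to0$ and $\iota_k/c_k^2\to0$. We treat both versions together by setting
\[
\begin{array}{llll}
\text{SF:}&\tau_k=\iota_k/c_k^2,&\vartheta=\min\{\gamma,\alpha-2\gamma\},&\Gamma=\frac{m\sigma^2}{4n}I;\\[2pt]
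\text{SG:}&\tau_k=\iota_k,&\vartheta=\alpha,&c_k=0.
\end{array}
\]
Then $\tau_k+c_k\asymp k^{-\vartheta}$ and $\iota_k=O(\tau_k)$. For SF, $g_k^i$ is the mean of $\nabla f_v^i$ over the ball of radius $c_k$ about $x_k^i$ \cite{FKM}, and $e_k^i=m\epsilon_k^i\Delta_k^i/(2c_k)+O(1)$. In both versions, therefore, $g_k^i$ is a mean of subgradients at points within $c_k$ of $x_k^i$, and
\begin{equation}\label{noise}
\E[|e_k^i|^r\mid\mathcal F_k]\le C(\tau_k/\iota_k)^{r/2},\qquad
\frac{\iota_k}{\tau_k}\operatorname{Cov}(\bar e_k\mid\mathcal F_k)\to\Gamma\ \text{ in probability}.
\end{equation}
The first bound holds with $r=4$, and with every $r$ for standard Gaussian noise. The next two lemmas are of a standard kind and are proved in the Appendix.

\begin{lemma}\label{penalty}
Under Hypothesis \ref{H1}, $\dist(x,X)\le C\max_i\dist(x,X_i)$ on bounded sets. For each $\rho>0$ there is $\Lambda$ such that
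\[
f=F+\Lambda\sum_i\dist(\cdot,X_i)
\]
has the following property. For $|v|<\rho$, the function $f-\ip v\cdot$ is coercive, and its subgradients outside $X$ have norm at least $1$. Hence $f^*(v)=G(v)$ for $|v|<\rho$.
\end{lemma}

\begin{lemma}\label{consensus}
Let $\delta_k^2=\min_{y\in X}\sum_i|\xi_k^i-y|^2$. Under Hypotheses \ref{H1}--\ref{H4}, $\|\delta_k\|_r=O(\sqrt{\iota_k\tau_k})$ for $r$ as in \eqref{noise}.
\end{lemma}

It suffices to treat $|v|<\rho$ for each integer $\rho$. In the analysis of the algorithm, $f$ is the function of Lemma \ref{penalty}, normalized at $v$, so that $\xi^*=0$.

Write $\xi_{k+1}^i=x_k^i-\iota_kd_k^i-p_k^i$, where $p_k^i$ is normal to $X_i$ at $\xi_{k+1}^i$, and put $N_k(y)=\frac1n\sum_i|\xi_k^i-y|^2$. Expanding squares and using double stochasticity gives
\begin{equation}\label{energy}
N_{k+1}(y)\le N_k(y)-\frac2n\sum_i\big[\iota_k\ip{d_k^i}{x_k^i-y}+\ip{p_k^i}{\xi_{k+1}^i-y}\big]+\frac{\iota_k^2}n\sum_i|d_k^i|^2.
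\end{equation}
For $y\in X$ we have $\ip{p_k^i}{\xi_{k+1}^i-y}\ge0$, and convexity and Lipschitz continuity give
\begin{equation}\label{cut}
\frac1n\sum_i\ip{g_k^i}{x_k^i-y}\ge f(\bar\xi_k)-f(y)-C(\delta_k+c_k).
\end{equation}

\section{Main Results}\label{sec4}

We give three theorems: a rate, a limit law, and a matching lower bound. The first is a routine consequence of \eqref{basic}, and prepares for the other two.

\begin{theorem}\label{rate}
Assume Hypotheses \ref{H1}--\ref{H4}. For almost every $v$ there is $a_0(v)$ such that, if $\alpha<1$ or $a\ge a_0(v)$, then $\E|\xi_k^i-\xi^*|^4=O(k^{-2\vartheta})$ for every $i$. In particular, the mean-square error is $O(k^{-\vartheta})$.
\end{theorem}

\begin{proof}
Let $\mu$ be the constant in \eqref{basic} for the convex hull of $\bigcup_iX_i$, and take $a_0=\max\{4/\mu,\,2\max_p\lambda_p\}$. Put $N_k=N_k(0)$. By \eqref{energy}, \eqref{cut} and Lemma \ref{consensus},
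\begin{equation}\label{lyap}
N_{k+1}\le(1-\mu\iota_k)N_k-\iota_kf(\bar\xi_k)+\iota_kR_k+M_k.
\end{equation}
Here $\|R_k\|_{r/2}\le Ck^{-\vartheta}$, and $M_k$ is a martingale difference with $\|M_k\|_{r/2}^2\le C\iota_k\tau_k\|N_k\|_{r/2}$. Lemma \ref{mart} gives, for large $k$,
\[
\|N_{k+1}\|_{r/2}\le(1-\mu\iota_k)\|N_k\|_{r/2}+C\iota_kk^{-\vartheta}.
\]
Eventually $\mu\iota_k\ge4/k$, so induction gives $\|N_k\|_{r/2}=O(k^{-\vartheta})$ for every $r\ge4$ allowed in \eqref{noise}.
\end{proof}

Put $t_{l,k}=\sum_{j=l}^{k-1}\iota_j$. Let $\beta=\vartheta/a$ if $\alpha=1$, and $\beta=0$ otherwise. Define the linear process
\[
Z_k=-\sum_{p:\lambda_p>0}\ \sum_{l<k}e^{-t_{l,k}/\lambda_p}\,\iota_l\ip{\theta_p}{\bar e_l}\,\theta_p.
\]

\begin{theorem}\label{clt}
Assume Hypotheses \ref{H1}--\ref{H4}, and for SF assume $\gamma\ge\alpha/3$. For almost every $v$, if $\alpha<1$ or $a\ge a_0(v)$, then every agent satisfies $\E|\xi_k^i-\xi^*-Z_k|^2=o(\tau_k)$. Consequently
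\[
\frac{\xi_k^i-\xi^*}{\sqrt{\tau_k}}\Rightarrow\mathcal N(0,\Sigma),\qquad
\frac{\E|\xi_k^i-\xi^*|^2}{\tau_k}\to\operatorname{tr}\Sigma,
\]
where, in the basis $\theta_1,\dots,\theta_m$,
\[
\Sigma_{pq}=\frac{\Gamma_{pq}}{1/\lambda_p+1/\lambda_q-\beta}\ \text{ if }\lambda_p\lambda_q>0,\qquad\Sigma_{pq}=0\ \text{ otherwise}.
\]
The exceptional set of tilts depends only on the $f^i$ and the $X_i$.
\end{theorem}

The proof uses four lemmas, all proved in the Appendix. The first two concern an arbitrary convex $f:\R^m\to\R$. For $v,v'\in O$ and $\tau>0$, define
\[
D(x,v)=f(x)+f^*(v)-\ip xv\ge0,\qquad
\mathsf d_\tau(v,v')=\sup_x\Big|\log\frac{D(x,v)+\tau}{D(x,v')+\tau}\Big|.
\]
This is Thompson's metric \cite{Thompson} applied to the functions $D(\cdot,v)+\tau$. Its balls can be arbitrarily eccentric, but they have a covering property like that of Macbeath regions \cite{ELR}. This yields a density theorem.

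\begin{lemma}\label{density}
Let $E\subset O$ be compact. Almost every $v\in E$ has the following property. If $v_j\to v$, $0<\tau_j\le1$ and $\limsup_j\mathsf d_{\tau_j}(v,v_j)<\infty$, then there are $v_j'\in E$ with $v_j'\to v$ and $\mathsf d_{\tau_j}(v_j,v_j')\to0$.
\end{lemma}

After normalization, let $[x]$ denote any minimizer of $f$ on $x+V$.

\begin{lemma}[Structure at almost every tilt]\label{structure}
For almost every $v\in O$, the following holds after normalization. Let $\theta\in U$ be a unit vector. Every sequence $\tau\to0$ has a subsequence along which there are points $y_\tau=[y_\tau]$ and vectors $u_\tau\in U$ such that
\[
f(y_\tau)=O(\tau),\qquad u_\tau/\sqrt\tau\to S\theta,
\]
and such that, for all fixed $\eta\in(0,1]$, $s\in\R$ and $R>0$,
\begin{align}
f([x'+su_\tau])-f([x'])&=s\sqrt\tau\ip\theta{x'}+\tfrac12s^2\tau\,\theta^\top S\theta+o(\tau),\label{shift}\\
f([x']+d)-f([x'])&=\max_{g\in K}\ip gd+o(\tau).\label{cone}
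\end{align}
Here $x'=(1-\eta)x+\eta y_\tau$, and the errors are uniform over $f(x)\le R\tau$ and $|d|\le R\tau$.
\end{lemma}

By \eqref{cone}, the kink at the solution persists, with the same shape, through the interior of the small sublevel sets. By \eqref{shift}, $f$ is quadratic along the bottom of this kink in the directions of the range of $S$.

\begin{remark}\label{notenough}
For $f(x,y)=\max\{x^2,|y|\}$ we have $f^*(p,q)=p^2/(4-4|q|)$ when $|q|<1$. Both parts of Lemma \ref{alex} hold at $v=0$. Yet \eqref{cone} fails, because $f(x,\cdot)$ has a flat bottom of width $2x^2$. This affects the limit law. The diffusion that models the algorithm has invariant density proportional to $e^{-f/\tau}$, under which $x/\sqrt\tau$ has the non-Gaussian density proportional to $(1+z^2)e^{-z^2}$.
\end{remark}

The next two lemmas hold under the assumptions of Theorem \ref{clt}, at tilts satisfying Lemmas \ref{alex} and \ref{structure}. Given $T>0$, let $k_0$ be the largest index with $t_{k_0,k}\ge T$.

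\begin{lemma}\label{drift}
If $\lambda_p>0$, then
$\E\big|\ip{\theta_p}{\bar\xi_k-Z_k}-e^{-t_{k_0,k}/\lambda_p}\ip{\theta_p}{\bar\xi_{k_0}-Z_{k_0}}\big|=o(\sqrt{\tau_k})$.
\end{lemma}

\begin{lemma}\label{kernel}
If $\lambda_p=0$, then $\E|\ip{\theta_p}{\bar\xi_k}|=o(\sqrt{\tau_k})$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{clt}]
Here $c_k=O(\tau_k)$, and $\tau_k$ is a constant multiple of $k^{-\vartheta}$. Thus $\tau_{k_0}/\tau_k\to e^{\beta T}$. The choice of $a_0$ gives $\beta\lambda_p\le1/2$. By Theorem \ref{rate} and Lemma \ref{mart}, both $\|\bar\xi_k\|_4$ and $\|Z_k\|_4$ are $O(\sqrt{\tau_k})$. For $\lambda_p>0$, Lemma \ref{drift} gives
\[
\limsup_k\tau_k^{-1/2}\,\E|\ip{\theta_p}{\bar\xi_k-Z_k}|\le Ce^{-(1/\lambda_p-\beta/2)T},
\]
with $C$ independent of $T$. Let $T\to\infty$. Together with Lemmas \ref{kernel} and \ref{consensus}, this shows that $(\xi_k^i-Z_k)/\sqrt{\tau_k}\to0$ in $L^1$. The fourth-moment bounds upgrade the convergence to $L^2$.

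The vector $Z_k/\sqrt{\tau_k}$ is a sum of martingale differences. By \eqref{noise}, the sum of their fourth moments tends to zero, and the sum of their conditional covariances converges in probability. For $\lambda_p\lambda_q>0$ the limit has entries
\[
\Gamma_{pq}\lim_k\sum_{l<k}\iota_l\frac{\tau_l}{\tau_k}e^{-(1/\lambda_p+1/\lambda_q)t_{l,k}}
=\Gamma_{pq}\int_0^\infty e^{-(1/\lambda_p+1/\lambda_q-\beta)t}\,dt=\Sigma_{pq}.
\]
The martingale central limit theorem and uniform integrability finish the proof.
\end{proof}

\begin{remark}
For SF with $\alpha<1$, the covariance is $\Sigma=\frac{m\sigma^2}{8n}S$. With $\alpha=1$, $\gamma=1/3$ and $a\ge a_0(v)$,
\[
k^{1/3}\,\E|\xi_k^i-\xi^*|^2\to\frac{am\sigma^2}{4nb^2}\sum_p\frac{\lambda_p}{2-\lambda_p/(3a)}.
\]
Both expressions carry the factor $1/n$, and neither involves the network.
\end{remark}

Let $\hat\xi_k^i=k^{-1}\sum_{l\le k}\xi_l^i$ be the averaged estimate.

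\begin{corollary}
In Theorem \ref{clt}, take SG with $\alpha=1$ and $a\ge a_0(v)$. Then $\sqrt k(\hat\xi_k^i-\xi^*)\Rightarrow\mathcal N(0,\hat\Sigma)$. With $\rho_p=a/\lambda_p$, the entries are
\[
\hat\Sigma_{pq}=\lambda_p\lambda_q\Gamma_{pq}\,\frac{\rho_p+\rho_q}{\rho_p+\rho_q-1}\ \text{ if }\lambda_p\lambda_q>0,\qquad\hat\Sigma_{pq}=0\ \text{ otherwise}.
\]
\end{corollary}

\begin{proof}
The errors $\xi_l^i-\xi^*-Z_l$ average to $o(k^{-1/2})$ in $L^2$. For $\lambda_p>0$ we have $\rho_p\ge2$. Up to an error of the same order, the $\theta_p$-component of $k^{-1}\sum_{l\le k}Z_l$ is
\[
-\frac a{k(\rho_p-1)}\sum_{l<k}\big(1-(l/k)^{\rho_p-1}\big)\ip{\theta_p}{\bar e_l}.
\]
Apply the martingale central limit theorem and evaluate the Riemann sums.
\end{proof}

As $a\to\infty$, $\hat\Sigma$ tends to $S\Gamma S$, the covariance that is optimal in the settings of \cite{DR,DDJ}. The usual way to attain it is to average with $\alpha<1$. The last theorem shows that this can fail for general convex problems.

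\begin{theorem}\label{lower}
Fix SF or SG and gains satisfying Hypothesis \ref{H4}. There are a problem satisfying Hypotheses \ref{H1}--\ref{H3}, with $n=1$, $m=2$ and Gaussian noise, and a nonempty open set of tilts, such that for almost every tilt in that set and every $\varepsilon>0$,
\[
\limsup_kk^{\vartheta+\varepsilon}\,\E|\xi_k-\xi^*|^2=\limsup_kk^{\vartheta+\varepsilon}\,\E|\hat\xi_k-\xi^*|^2=\infty.
\]
\end{theorem}

Thus the exponent in Theorem \ref{rate} is exact, and for SF its largest value is $1/3$. The condition $\gamma\ge\alpha/3$ in Theorem \ref{clt} cannot be weakened either: if $\gamma<\alpha/3$, the mean-square error in this example is not $O(\tau_k)$.

\section{An Example}\label{sec5}

This section proves Theorem \ref{lower}. The example has a kink whose walls ripple at a sparse sequence of scales.

Let $\phi(t)=t^2/(1+t^2)$, $\psi(t)=\sqrt{1+t^2}-1$ and $\ell_j=e^{-j!}$, and put
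\[
h_j(x,y)=\ell_j^2\big[\phi(y/\ell_j^2)\sin(x/\ell_j)+10\,\psi(y/\ell_j^2)\big].
\]
Direct computation gives $|\phi''|\le6\psi''$ and $(\phi')^2\le4\psi''$. Hence $h_j\ge0$, with equality when $y=0$. The Hessian of $x^2+h_j$ has diagonal entries at least $1$ and $4\psi''/\ell_j^2$, and off-diagonal entry at most $|\phi'|/\ell_j$ in absolute value. So $x^2+h_j$ is convex. The gradients of the $h_j$ are uniformly bounded.

Take $X=[-1,1]^2$ and $M\ge8/a$. Let $F$ be a Lipschitz convex function on $\R^2$ that equals
\[
M\Big(x^2+|y|+\sum_{j\ge1}2^{-j}h_j(x,y)\Big)\quad\text{on }[-2,2]^2.
\]
Let $\epsilon_k$ (for SF) or $e_k$ (for SG) be independent and standard Gaussian. Consider tilts $v=M(2p,q)$ with $|p|,|q|<1/2$. Then $\xi^*=(p,0)$, and quadratic growth holds on $X$ with $\mu=M/2$. The proof of Theorem \ref{rate} gives
\begin{equation}\label{allmom}
\|\xi_k-\xi^*\|_r=O(k^{-\vartheta/2})\quad\text{for every }r.
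\end{equation}
Call a quantity \emph{negligible} if it decays faster than every power of $k$. By \eqref{allmom}, the expected effect of the projection is negligible.

\emph{Step 1: the mean drift.} Write $\xi_k=(x_k,y_k)$ and $z_k=\E x_k-p$. Let $(x_k',y_k')$ be uniform on the disk of radius $c_k$ about $\xi_k$. Up to a negligible term,
\begin{equation}\label{mean}
z_{k+1}=z_k-M\iota_k(2z_k+b_k),\qquad b_k=\sum_j2^{-j}\ell_j\,\E\big[\phi(y_k'/\ell_j^2)\cos(x_k'/\ell_j)\big].
\end{equation}
Suppose that either mean-square error is $O(k^{-\vartheta-2\varepsilon})$, where we may assume $\varepsilon<\vartheta/2$. Then $\sum_{l\le k}z_l=O(k^{1-\vartheta/2-\varepsilon})$. Take a smooth $\chi\ge0$ supported in $[1,4]$ and equal to $1$ on $[2,3]$. Solve \eqref{mean} for $b_k$ and sum by parts, twice for the term $(z_{k+1}-z_k)/\iota_k$. Since $\alpha\le1$, this gives
\begin{equation}\label{contra}
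\frac1N\sum_k\chi(k/N)\,b_k=O(N^{-\vartheta/2-\varepsilon}).
\end{equation}

\emph{Step 2: the points do not concentrate on the kink.} We claim that, for some $c'>0$ and all large $N$,
\begin{equation}\label{anti}
\frac1N\sum_{2N\le k\le3N}\Prob(|y_k'|\ge c'N^{-\vartheta})\ge c'.
\end{equation}
For SG this follows from the last Gaussian increment, whose standard deviation is $\iota_{k-1}$.

For SF, $|y_k'|\ge|y_k|+c_k/2$ with conditional probability bounded below. So it suffices to show that $\Prob(|y_k|\le\varrho)$ has average at most $1/2$ when $\varrho=s\tau_N$ and $s$ is a small constant. The function $H(y)=\sqrt{y^2+\varrho^2}$ is convex and $1$-Lipschitz, with $H''\ge1/(12\varrho)$ on $[-2\varrho,2\varrho]$. An increment of $y_k$ has conditional mean $O(\iota_k)$ and a noise term of size $\iota_k/c_k=o(\varrho)$. Hence, for large $N$,
\[
\E H(y_{k+1})-\E H(y_k)\ge-C\iota_k+\frac{\iota_k}{Cs}\,\Prob(|y_k|\le\varrho),
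\]
with $C$ independent of $s$. Sum over $2N\le k\le3N$. The left side stays bounded and $\sum\iota_k$ is bounded below, so the average probability is $O(s)$. This proves \eqref{anti}.

\emph{Step 3: a resonant scale.} For almost every $p$, $|\cos(p/\ell_j)|\ge1/2$ for infinitely many $j$. This is because $\int_A\cos^2(p/\ell_j)\,dp$ tends to half the measure of $A$ for every bounded measurable $A$. For such $j$, choose $N$ with $\ell_j\asymp N^{-\vartheta/2+\varepsilon/4}$, and consider $N\le k\le4N$.

By \eqref{allmom}, outside a negligible event $\cos(x_k'/\ell_j)$ has the sign of $\cos(p/\ell_j)$ and absolute value at least $1/4$. By \eqref{anti}, the $j$th term of $b_k$ contributes to \eqref{contra} an amount of absolute value at least
\[
C^{-1}2^{-j}\ell_j\big(N^{-\vartheta}/\ell_j^2\big)^2=N^{-\vartheta/2-3\varepsilon/4-o(1)}.
\]
The earlier terms total at most $\ell_{j-1}^{-3}\E|y_k'|^2\le N^{-\vartheta+o(1)}$. The later terms total at most $\ell_{j+1}$, which is negligible. This contradicts \eqref{contra} and proves Theorem \ref{lower}.\hfill$\square$

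\section{Conclusions}\label{sec6}

Under Hypotheses \ref{H1}--\ref{H4} and the gain conditions of Theorem \ref{clt}, convexity is enough for a normal limit law at almost every tilt. For the KW recursion with spherical dithers and admissible power gains, the best generic mean-square exponent is $1/3$. The lower bound concerns this recursion, and does not apply to all subgradient-free algorithms. The analysis does not cover dithers with independent coordinates, or constraints without a common interior point.

\appendices

\section{Proofs of Lemmas \ref{penalty} and \ref{consensus}}

\emph{Lemma \ref{penalty}.} Choose balls with $B(x^\circ,r_0)\subset X_i\subset B(x^\circ,R_0)$ for all $i$. If $t=\max_i\dist(x,X_i)$, then $(r_0x+tx^\circ)/(r_0+t)\in X$. This proves the first claim.

Any subgradient $u$ of $\dist(\cdot,X_i)$ at $x$ satisfies $\ip u{x-x^\circ}\ge\dist(x,X_i)+r_0|u|$. If $x\notin X_i$, then $|u|=1$ and the right side is at least $(r_0/R_0)|x-x^\circ|$. Take $\Lambda=(L+\rho+1)R_0/r_0$. Every subgradient $g$ of $f-\ip v\cdot$ at $x\notin X$ then satisfies $\ip g{x-x^\circ}\ge|x-x^\circ|$, which gives the remaining claims.\hfill$\square$

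\emph{Lemma \ref{consensus}.} First run $\kappa$ steps from time $k$ with all $d_l^i=0$. For any $y\in X$, the sum $\sum_i|\xi^i-y|^2$ decreases by at least
\[
\mathcal E^2=\sum_{l=k}^{k+\kappa-1}\Big(\sum_{i,j}w_l^{ij}|\xi_l^j-x_l^i|^2+\sum_i|p_l^i|^2\Big).
\]
By Hypothesis \ref{H2}, each agent moves by at most $C\mathcal E$, and the two ends of any edge used are within $C\mathcal E$ of each other. Connectivity gives $\max_{i,j}|\xi_k^i-\xi_k^j|\le C\mathcal E$. Since $\xi_k^i\in X_i$, Lemma \ref{penalty} gives $\delta_k\le C\mathcal E$. So these $\kappa$ steps contract $\delta_k$ by a fixed factor $q<1$.

Averaging and projection are nonexpansive on $(\R^m)^n$. The actual recursion therefore satisfies $\delta_{k+\kappa}\le q\delta_k+\sum_{l=k}^{k+\kappa-1}\sum_i\iota_l|d_l^i|$. Take $L^r$ norms and use \eqref{noise}.\hfill$\square$

\section{Proof of Lemma \ref{density}}

\emph{Step 1: the shape of the balls.} Fix $v\in O$ and $\tau>0$. The set $A=\{x:D(x,v)\le\tau\}$ is compact and convex. Hence
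\[
M=\{h:|\ip h{x-x'}|\le\tau\text{ for all }x,x'\in A\}
\]
is a symmetric convex neighborhood of $0$. If $\mathsf d_\tau(v,v+h)\le R$ and $x,x'\in A$, then
\[
\ip h{x-x'}\le D(x,v)+D(x',v+h)\le2e^R\tau,
\]
so $h\in2e^RM$.

Conversely, let $h\in\varepsilon M$ with $\varepsilon\le1/4$, and choose $x_0$ with $D(x_0,v)=0$. Convexity gives $|\ip h{x-x_0}|\le\varepsilon(D(x,v)+\tau)$ for all $x$. It follows that $v+h\in O$ and
\[
0\le f^*(v+h)-f^*(v)-\ip h{x_0}\le\varepsilon\tau.
\]
Thus $|D(x,v+h)-D(x,v)|\le2\varepsilon(D(x,v)+\tau)$, and $\mathsf d_\tau(v,v+h)\le4\varepsilon$.

For $0<\varrho\le1$, put $\mathsf d_\tau^\varrho(v,v')=\max\{\mathsf d_\tau(v,v'),|v-v'|/\varrho\}$, and let $B_\tau^\varrho(v,R)$ be its closed balls. With $M'=M\cap B(0,\varrho)$ and $r\le1$, we have shown that
\[
v+\tfrac r4M'\subset B_\tau^\varrho(v,r),\qquad B_\tau^\varrho(v,R)\subset v+2e^RM'.
\]
So the ratio of the volumes of these two balls is bounded in terms of $m$, $r$ and $R$ alone. Also, from the definition,
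\begin{equation}\label{mono}
\mathsf d_\tau^\varrho\le\mathsf d_{\tau'}^\varrho+\log2\qquad\text{whenever }\tau'\le2\tau.
\end{equation}

\emph{Step 2: covering.} Fix an integer $R\ge1$. A \emph{hole} for $v\in E$ is a ball $B_\tau^\varrho(u,1/R)$ that misses $E$, where $\tau\le1$ and $\mathsf d_\tau^\varrho(v,u)\le R$. Let $E_{R,\varrho}$ be the set of points of $E$ that have a hole.

Go through the dyadic ranges of $\tau$ from the largest down. In each range, select a maximal family of holes disjoint from one another and from those already selected. Every hole, with parameter $\tau'$, then meets a selected hole with parameter $\tau\ge\tau'/2$. By \eqref{mono}, the selected holes, enlarged to radius $R+3$, cover $E_{R,\varrho}$. By Step 1, the outer measure of $E_{R,\varrho}$ is at most
\[
C(m,R)\,\operatorname{vol}\{u:0<\dist(u,E)\le(R+1)\varrho\}.
\]
This tends to zero with $\varrho$, because $E$ is compact. So $\bigcup_R\bigcap_\varrho E_{R,\varrho}$ is a null set.

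Let $v\in E$ lie outside this set, and let $v_j,\tau_j$ be as in the lemma. For each large $R$ there is $\varrho$ with $v\notin E_{R,\varrho}$. Eventually $\mathsf d_{\tau_j}^\varrho(v,v_j)\le R$, so $B_{\tau_j}^\varrho(v_j,1/R)$ meets $E$. Letting $R\to\infty$ slowly with $j$ gives the points $v_j'$.\hfill$\square$

\section{Proof of Lemma \ref{structure}}

\emph{Step 1: the choice of $v$.} On the set of tilts in Lemma \ref{alex}, the map $K(\cdot)$ is upper semicontinuous, hence measurable. By the theorems of Lusin and Egorov, almost all of $O$ is covered by countably many compact sets $E$ on which Lemma \ref{alex} holds and:
\begin{itemize}
\item $S(\cdot)$ is continuous, and the expansion in Lemma \ref{alex}(a) is uniform;
\item $K(\cdot)$ is continuous in the Hausdorff metric and has constant dimension.
\end{itemize}
Fix such an $E$ and a point $v\in E$ with the property in Lemma \ref{density}. Normalize at $v$.

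\emph{Step 2: rescaling.} For $x\in U$ put $f_0(x)=f([x])$. This is the $\mathcal U$-Lagrangian of \cite{LOS}, and its conjugate is the restriction of $f^*$ to $U$. By \eqref{basic}, the set $A_\tau=\{f_0\le\tau\}$ has diameter $O(\sqrt\tau)$. By \eqref{usc}, $f_0(x)\le f(x)=o(|x|)$ on $U$. So $A_\tau$ contains a ball about $0$ whose radius divided by $\tau$ tends to infinity.

By John's theorem, there are invertible linear maps $J_\tau$ of $U$ and points $z_\tau^\circ$ with
\[
B(z_\tau^\circ,1)\subset J_\tau^{-1}A_\tau\subset B(z_\tau^\circ,m).
\]
Since $0\in A_\tau$, we have $|z_\tau^\circ|\le m$. The two bounds on $A_\tau$ show that $Q_\tau=J_\tau/\sqrt\tau$ is bounded and that $\tau J_\tau^{-1}\to0$. Put
\[
\Phi_\tau(z)=f_0(J_\tau z)/\tau,\qquad\Psi_\tau(q)=\Phi_\tau^*(q)=f^*(\tau J_\tau^{-\top}q)/\tau.
\]
By Lemma \ref{epi}, along a subsequence $\Phi_\tau\to\Phi$, $\Psi_\tau\to\Psi=\Phi^*$, $Q_\tau\to Q$ and $z_\tau^\circ\to z^\circ$. We have $z^\circ\in\inter\dom\Phi$. Also $0\in\Omega:=\inter\dom\Psi$, because $\Phi_\tau(z)\ge|z|/(2m)-1$.

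Fix $q\in\Omega$ and put $v_\tau=\tau J_\tau^{-\top}q$, so that $v_\tau\to0$. Choose $t>0$ such that $(1+t)q$ and $-tq$ lie in $\Omega$. Then $f^*$ is nonnegative and $O(\tau)$ at $v_\tau$, $(1+t)v_\tau$ and $-tv_\tau$. Fenchel's inequality gives
\[
\frac t{1+t}f(x)-C\tau\le D(x,v_\tau)\le\frac{1+t}tf(x)+C\tau\qquad(x\in\R^m).
\]
So $\mathsf d_\tau(0,v_\tau)$ is bounded, and Lemma \ref{density} provides
\begin{equation}\label{good}
v_\tau'\in E,\qquad v_\tau'\to0,\qquad\mathsf d_\tau(v_\tau,v_\tau')\to0.
\end{equation}

\emph{Step 3: proof of \eqref{shift}.} Second differences of $f^*$ can be written as
\[
H(w,h):=f^*(w+h)+f^*(w-h)-2f^*(w)=\sup_{x,\tilde x}\{\ip h{x-\tilde x}-D(x,w)-D(\tilde x,w)\}.
\]
Hence $\mathsf d_\tau(w,w')\le\varepsilon$ implies $H(w,h)\le e^{-\varepsilon}H(w',e^\varepsilon h)+2\varepsilon\tau$, and the same holds with $w$ and $w'$ exchanged. By \eqref{good} and Step 1, $H(v_\tau,\sqrt\tau\,\theta')/\tau\to\theta'^\top S\theta'$ for every $\theta'\in U$. That is,
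\begin{equation}\label{second}
\Psi_\tau(q+Q_\tau^\top\theta')+\Psi_\tau(q-Q_\tau^\top\theta')-2\Psi_\tau(q)\to\theta'^\top S\theta'\qquad(q\in\Omega).
\end{equation}
Since $\Psi_\tau\ge0$, Lemma \ref{epi} shows that $q\pm Q^\top\theta'\in\dom\Psi$. As $\Omega$ is open, these points lie in $\Omega$. We may therefore pass to the limit in each term of \eqref{second}.

Put $w=Q^\top\theta$ and $\lambda=\theta^\top S\theta$. The continuous function $s\mapsto\Psi(q+sw)-\lambda s^2/2$ has vanishing second differences, so
\[
\Psi(q+sw)=\Psi(q)+s\,\ell(q)+\lambda s^2/2\qquad(q\in\Omega,\ s\in\R)
\]
for some function $\ell$. The left side is convex in $q$. Letting $s\to\pm\infty$ shows that $\ell$ and $-\ell$ are both convex, so $\ell$ is affine.

Lemma \ref{alex}(a) at $0$ gives $\Psi(Q^\top\theta')=\theta'^\top S\theta'/2$ for all $\theta'\in U$. Consequently $\ell(q)=\ip uq$ for a vector $u\in U$ with $Qu=S\theta$, and $\ip uw=\lambda$. The supremum defining $\Phi=\Psi^*$ may be taken over $\Omega$, which gives
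\begin{equation}\label{sym}
\Phi(z+su)=\Phi(z)+s\ip\theta{Qz}+\lambda s^2/2.
\end{equation}

Set $u_\tau=J_\tau u$ and $y_\tau=[J_\tau z^\circ]$. Then $u_\tau/\sqrt\tau\to S\theta$ and $f(y_\tau)=O(\tau)$. To prove uniformity, it suffices to consider sequences $x=x_\tau$ with $f(x_\tau)\le R\tau$ and to pass to further subsequences. We may assume that the bounded sequence $J_\tau^{-1}P_Ux_\tau$ converges, and its limit lies in $\dom\Phi$. Since $\eta>0$,
\[
z_\tau:=J_\tau^{-1}P_Ux'\to z\in\inter\dom\Phi.
\]
By \eqref{sym}, $z+su$ is also interior. Hence $f([x'+su_\tau])/\tau=\Phi_\tau(z_\tau+su)\to\Phi(z+su)$, and \eqref{sym} gives \eqref{shift}.

\emph{Step 4: proof of \eqref{cone}.} The upper bound follows from \eqref{usc}, because $[x']\to0$. For the lower bound, fix $\varepsilon>0$ and choose $q\in\Omega$ with $\Phi(z)+\Psi(q)-\ip zq<\varepsilon$. Since $v_\tau\in U$,
\[
D([x'],v_\tau)=\tau\big(\Phi_\tau(z_\tau)+\Psi_\tau(q)-\ip{z_\tau}q\big).
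\]
By \eqref{good}, $D([x'],v_\tau')\le2\varepsilon\tau$ for small $\tau$.

The sets $K(v_\tau')-v_\tau'$ contain $0$, converge to $K$, and have the same dimension as $K$. So their linear spans converge to $V$. Comparing support functions shows that each contains a ball about $0$ in its span, of a radius depending only on $K$. The function $g\mapsto D([x'],g)$ is nonnegative and affine on $K(v_\tau')$, since $f^*$ is affine there. It is therefore at most $C\varepsilon\tau$ on all of $K(v_\tau')$, with $C$ depending only on $K$. For every $g\in K(v_\tau')$, Fenchel's inequality gives
\[
f([x']+d)-f([x'])\ge\ip gd-D([x'],g)\ge\ip gd-C\varepsilon\tau.
\]
Maximize over $g$, use $K(v_\tau')\to K$, and let $\varepsilon\to0$.\hfill$\square$

\section{Proof of Lemma \ref{drift}}

Write $\theta=\theta_p$, $\lambda=\lambda_p$ and $\tau=\tau_k$. By \eqref{basic}, $\theta\in U$. It suffices to argue along a subsequence of any given sequence of $k$, so Lemma \ref{structure} provides $y=y_\tau$ and $u=u_\tau$. For $k_0\le l\le k$ we have $\iota_l\asymp\iota_k$, $\tau_l\asymp\tau$ and $c_l=O(\tau)$. Constants may depend on $T$.

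Every point $[x]$ with $f([x])=O(\tau)$ lies in $X$ for large $k$. Indeed, $f$ has a subgradient in $U$ at that point. By \eqref{usc} its norm is $o(1)$, and Lemma \ref{penalty} applies.

\emph{Step 1: blocks.} Summing \eqref{lyap} gives
\begin{equation}\label{avg}
\sum_{l=k_0}^{k-1}\iota_l\,\E f(\bar\xi_l)=O(\tau).
\end{equation}
Fix $B\ge1$ and cut the window into blocks of $\lceil B\tau/\iota_k\rceil$ steps, with an incomplete block at each end. By averaging over the offset, we can arrange that $\E f(\bar\xi_l)$, summed over the cut points, is $O(1/B)$.

For a complete block, let $x$ be its initial value of $\bar\xi_l$, and put
\[
h=\sum_l\iota_l\asymp B\tau,\qquad Y=\sum_l(\iota_l\bar g_l+\bar p_l).
\]
The increment of $\bar\xi$ over the block is $-Y-\sum_l\iota_l\bar e_l$. The noise sum has $L^2$ norm $O(\sqrt B\,\tau)$, and there are $O(1/(B\tau))$ blocks. Since $|P_V\bar\xi_l|\le Cf(\bar\xi_l)$,
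\begin{equation}\label{normal}
\sum_{\rm blocks}\E|P_VY|=O(B^{-1/2}).
\end{equation}

Let $\mathcal M^2$ be the maximum of $N_l(P_Xx)$ over the block. By \eqref{energy}, Lemma \ref{consensus} and Doob's inequality,
\[
\|\mathcal M\|_2^2\le Ch\tau+C(h+\sqrt{h\tau})\|\mathcal M\|_2,
\]
so $\|\mathcal M\|_2\le C_B\tau$. The same bound holds for the incomplete blocks.

\emph{Step 2: supporting planes.} The vector $Y$ is a weighted sum, or an integral, of subgradients. Each $\iota_lg_l^i/n$ contributes subgradients of $\varphi=f_v^i$, of total weight $\iota_l/n$, at contact points $\zeta$ within $c_l$ of $x_l^i$. Each nonzero $p_l^i/n$ contributes a unit subgradient of $\varphi=\dist(\cdot,X_i)$, of weight $|p_l^i|/n$, at $\zeta=\xi_{l+1}^i$. For such a subgradient $g$, define
\[
\operatorname{gap}(z)=\varphi(z)-\varphi(\zeta)-\ip g{z-\zeta}\ge0.
\]
Let $\mathcal G(z)$ be the weighted sum of the gaps in the block, and let $\omega\ge h$ be the total weight. For $z,z'\in X$, the inequality $\mathcal G(z')\ge0$ reads
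\begin{equation}\label{vi}
\ip Y{z'-z}\le h\big(f(z')-f(z)\big)+\mathcal G(z).
\end{equation}

We also have
\begin{equation}\label{totals}
\sum_{\rm blocks}\E\omega=O(1),\qquad\sum_{\rm blocks}\E\mathcal G(y)=O(\tau).
\end{equation}
For the first bound, sum \eqref{energy} at the interior point $x^\circ$, where $\ip{p_l^i}{\xi_{l+1}^i-x^\circ}\ge r_0|p_l^i|$. For the second, the contribution of step $l$ to $\mathcal G(y)$ is nonnegative and at most
\[
\frac1n\sum_i\big[\iota_l\ip{g_l^i}{x_l^i-y}+\ip{p_l^i}{\xi_{l+1}^i-y}\big]+\iota_l\big[f(y)+C(\delta_l+c_l)\big].
\]
Sum \eqref{energy} at $y$ over the window, and use $\E N_{k_0}(y)=O(\tau)$.

\emph{Step 3: the drift is nearly linear.} We estimate
\[
\mathrm{Err}=\big|\ip Yu-h\sqrt\tau\ip\theta x\big|.
\]
Fix $0<s<1$ and $A,R\ge1$, and put $\eta=s^2$. Call a block \emph{good} if $f(x)\le R\tau$ and all its contact points are within $A\tau$ of $x$. By Step 1,
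\begin{equation}\label{bad}
\sum_{\rm blocks}h\,\Prob(\text{not good})\le C/R+C_B/A^2.
\end{equation}

In a good block, let $x'=(1-\eta)x+\eta y$ and $z=[x']$. For a contact point $\zeta$, put $\zeta'=(1-\eta)\zeta+\eta y$. Convexity gives $\operatorname{gap}(\zeta')\le\eta\operatorname{gap}(y)$. By \eqref{basic}, $|x'-z|=O(\tau)$, so $|\zeta'-z|=O(\tau)$. Then \eqref{cone} gives
\[
f(z)+f(2\zeta'-z)-2f(\zeta')=o(\tau).
\]
Up to a constant, $f$ is a positive combination of the convex functions $\varphi$. So the same estimate holds for each $\varphi$, and hence for each gap. As gaps are nonnegative,
\[
\mathcal G(z)\le2\eta\,\mathcal G(y)+o(\tau)\,\omega,
\]
where the factor $o(\tau)$ is deterministic.

Apply \eqref{vi} with $z'=[x'\pm su]$. The vector $z'-z\mp su$ lies in $V$, and by \eqref{basic} and \eqref{shift} its norm is at most $C_{s,R}\tau$. Using \eqref{shift} for both signs and dividing by $s$, we obtain, for good blocks,
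\begin{equation}\label{errgood}
\mathrm{Err}\le Csh\big(\tau+\sqrt\tau|x|\big)+2s\,\mathcal G(y)+o(\tau)\,\omega+C_{s,R}\,\tau|P_VY|.
\end{equation}
For any block, apply \eqref{vi} instead with $z=y$ and $z'=[y\pm u/s]$. Here $f(z')\le C_s\tau$ by \eqref{shift}. Multiplying by $s$ gives
\begin{equation}\label{errall}
\mathrm{Err}\le h\big(C_s\tau+\sqrt\tau|x|\big)+s\,\mathcal G(y)+C_s\tau|P_VY|.
\end{equation}

Use \eqref{errgood} on the good blocks and \eqref{errall} on the others. By \eqref{normal}, \eqref{totals}, \eqref{bad}, the bound $\|x\|_2=O(\sqrt\tau)$ and the Cauchy--Schwarz inequality,
\[
\limsup_k\frac1\tau\sum_{\rm blocks}\E\,\mathrm{Err}\le Cs+C_{s,R}B^{-1/2}+C_s\big(1/R+C_B/A^2\big)^{1/2}.
\]
Choosing $s$, $R$, $B$ and $A$, in that order, makes the right side smaller than any given $\varepsilon>0$.

\emph{Step 4: the linear recursion.} Put $\theta_\tau=u/(\lambda\sqrt\tau)$, which tends to $\theta$, and $\mathsf z_l=\ip{\theta_\tau}{\bar\xi_l}/\sqrt\tau$. Over a complete block from $l$ to $l'$,
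\[
\mathsf z_{l'}=e^{-h/\lambda}\mathsf z_l-\frac1{\sqrt\tau}\sum_{j=l}^{l'-1}\iota_j\ip{\theta_\tau}{\bar e_j}+\mathsf r_l.
\]
Here $\sum_{\rm blocks}\E|\mathsf r_l|\le\varepsilon/\lambda+o(1)$, by Step 3 and because $h=O(\tau)$.

Iterate this identity. Replacing $\theta_\tau$ by $\theta$, and the weight of $\bar e_j$ by $e^{-t_{j,k}/\lambda}$, costs $o(1)$ in $L^2$. Each incomplete block changes $\bar\xi$ and $Z$ by $O(\tau)$ in $L^2$. So the expectation in the lemma is at most $(\varepsilon/\lambda+o(1))\sqrt\tau$, and $\varepsilon$ is arbitrary.\hfill$\square$

\section{Proof of Lemma \ref{kernel}}

We use the suffix-averaging argument of \cite{SZ}. Take $T=1$ and $\tau=\tau_k$. For $k_0\le l<k$, put
\[
t_l=t_{l,k},\qquad\phi_l=\E f(\bar\xi_l),\qquad A_l=\frac1{t_l}\sum_{j=l}^{k-1}\iota_j\phi_j.
\]
Sum \eqref{energy} and \eqref{cut} from $l$ to $k-1$ at $y=P_X\bar\xi_l$. With Lemma \ref{consensus}, this gives
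\begin{equation}\label{suffix}
\E N_k(P_X\bar\xi_l)+2t_l(A_l-\phi_l)\le C\tau t_l.
\end{equation}
Hence $\phi_l\ge A_l-C\tau$, and so $A_{l+1}\le A_l+C\tau\iota_l/t_{l+1}$ for $l<k-1$. By \eqref{avg}, $A_{k_0}=O(\tau)$.

Fix $0<\varepsilon<1/2$. The last index $l$ with $t_l\ge\varepsilon$ then has $A_l\le C\tau\log(1/\varepsilon)$. For large $k$, some $j\ge l$ therefore satisfies $t_j\le2\varepsilon$ and $\phi_j\le C\tau\log(1/\varepsilon)$. By \eqref{suffix},
\[
\E|\bar\xi_k-\bar\xi_j|^2\le C\tau\varepsilon\log(1/\varepsilon)+o(\tau).
\]
Since $S\theta_p=0$, we have $f^*(\pm s\sqrt\tau\,\theta_p)=o(\tau)$ for each fixed $s>0$. Fenchel's inequality gives $s\sqrt\tau\,\E|\ip{\theta_p}{\bar\xi_j}|\le\phi_j+o(\tau)$. Thus
\[
\limsup_k\frac{\E|\ip{\theta_p}{\bar\xi_k}|}{\sqrt{\tau_k}}\le\frac{C\log(1/\varepsilon)}s+C\sqrt{\varepsilon\log(1/\varepsilon)}.
\]
Let $s\to\infty$, and then $\varepsilon\to0$.\hfill$\square$

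\end{document}
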